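# DeepWalk as Matrix Factorization: A Short Proof by Time Reversal

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

DeepWalk learns a network embedding from the vertex pairs that co-occur in random walks. Qiu, Dong, Ma, Li, Wang, and Tang proved that, as the walks grow long, it implicitly factorizes a matrix with a closed form. Their proof and its successors rest on limit theorems for Markov chains. We give a self-contained proof that needs no such theorem. It has three steps: (1) a co-occurring pair can be counted from either of its ends; (2) equating the two counts on an edge shows that visits are proportional to degrees; (3) the closed form follows by substitution. The only probabilistic estimate is the expansion of one square. The proof covers every connected undirected weighted graph, bipartite or not, with any starting distribution and any number of walks.

**Table 1: What the routes to the DeepWalk limit rely on.**

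| Route | Ingredients |
|---|---|
| Qiu et al. [12] | Convergence theorem for aperiodic chains; a four-time covariance formula; Bernstein's law of large numbers |
| Lin et al. [6] | A chain on an enlarged state space; its irreducibility; the ergodic theorem |
| Qiu et al. [13] | A chain of sliding windows; its mixing time; a matrix Chernoff bound |
| Classical martingale method [1, 8] | A second-moment bound; identification of the kernel of $I-P$; inversion of $I-P$, or compactness |
| This paper | A second-moment bound; a path and its reverse are equally likely |

## 1 INTRODUCTION

Network embedding represents the vertices of a graph by vectors, so that standard learning algorithms can be applied to them. DeepWalk [11] does this by sampling random walks, collecting the pairs of vertices that appear within $T$ steps of each other, and training skip-gram with negative sampling (SGNS) on these pairs.

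Formally, let $G=(V,E,A)$ be a finite connected undirected graph with at least one edge and a symmetric nonnegative weight matrix $A$. Write

$$d_w=\sum_c A_{w,c},\qquad \operatorname{vol}(G)=\sum_w d_w,\qquad \pi_w=\frac{d_w}{\operatorname{vol}(G)},\qquad D=\operatorname{diag}(d_w),\qquad P=D^{-1}A.$$

The main theorem of Qiu et al. [12, Thm. 2.3] states that, with $b$ negative samples, the matrix that DeepWalk implicitly factorizes converges in probability to

$$\log\left(\frac{\operatorname{vol}(G)}{T}\Big(\sum_{r=1}^T P^r\Big)D^{-1}\right)-\log b \tag{1}$$

as the walk length $L$ tends to infinity. The logarithm is taken entrywise.

The difficulty is that the pairs along a walk are dependent. The original proof handles this by using the fact that the walk eventually forgets its past. Later proofs pass to a larger Markov chain and apply an ergodic theorem [6] or a concentration theorem [13] to it. In each case a general theorem carries the weight of the argument (see Table 1).

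**Contributions** We replace these theorems with one observation. The number of steps from $w$ to $c$ is about $P_{w,c}$ times the number of visits to $w$. Reading the walk backwards, the same number is about $P_{c,w}$ times the number of visits to $c$. Adjacent vertices therefore receive about the same number of visits per unit of degree.

First, we make this observation precise for pairs at any fixed distance along the walk (Thm. 2.1). Second, we show that this one estimate determines both the vertex frequencies and the pair frequencies (Thms. 2.2 and 2.3). We use no mixing, return times, auxiliary chain, or uniqueness of the stationary distribution. Third, the proof dispenses with the non-bipartiteness assumption of [12] and gives mean-square error $O(1/L)$ for the frequencies. Bipartite graphs and rates have been treated before [4, 6, 13], so the contribution is the proof itself.

## 2 THEORETICAL ANALYSIS AND PROOFS

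Section 2.1 recalls what implicit factorization means. Section 2.2 contains the entire proof of the main theorem. Section 2.3 is a supplement on second-order walks.

### 2.1 SGNS and LINE

Let $\mathcal D$ be a multiset of vertex-context pairs, in which $(w,c)$ has multiplicity $\#(w,c)$. Put $\#(w)=\sum_c\#(w,c)$ and $\#(c)=\sum_w\#(w,c)$. With $g$ the sigmoid function, SGNS maximizes

$$\sum_{w,c}\left(\#(w,c)\log g(x_w^\top y_c)+b\,\frac{\#(w)\,\#(c)}{|\mathcal D|}\log g(-x_w^\top y_c)\right).$$

As in Levy and Goldberg [5] and in [12], the dimension is taken large enough for the inner products to vary freely. For $a,a'>0$, the function $a\log g(z)+a'\log g(-z)$ has the decreasing derivative $a-(a+a')g(z)$, so its maximum is at $z=\log(a/a')$. For $a=0$ its supremum is approached as $z\to-\infty=\log 0$. In this sense SGNS *implicitly factorizes* the matrix with entries

$$\log\frac{\#(w,c)\,|\mathcal D|}{\#(w)\cdot\#(c)}-\log b. \tag{2}$$

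Second-order LINE [14], with negative samples drawn proportionally to degree, has the same objective with $A_{w,c}$ in place of $\#(w,c)$. Its matrix is thus $\log(\operatorname{vol}(G)D^{-1}AD^{-1})-\log b$.

### 2.2 DeepWalk

We use the formulation of DeepWalk from [12], given in Algorithm 1. The starting distribution is arbitrary, and the number of walks $N\ge1$ may depend on $L$.

> **Algorithm 1: DeepWalk**
>
> 1. Sample $N$ walks of length $L>T$ with transition matrix $P$.
> 2. For each walk $(w_1,\dots,w_L)$, each $1\le j\le L-T$, and each $1\le r\le T$, put both $(w_j,w_{j+r})$ and $(w_{j+r},w_j)$ into $\mathcal D$.
> 3. Apply SGNS to $\mathcal D$.

**Notation** For a single walk and $1\le r\le T$, define the frequencies

$$f(w)=\frac1L\sum_{j=1}^{L}\mathbf 1[w_j=w],\qquad f_r(w,c)=\frac1L\sum_{j=1}^{L-r}\mathbf 1[w_j=w,\ w_{j+r}=c].$$

We write $Y\approx Z$ if $\mathbb E(Y-Z)^2=O(1/L)$ for every starting distribution, with a constant depending only on $G$ and $T$. By the triangle inequality for the mean-square norm, $\approx$ is transitive and is preserved by fixed linear combinations.

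**Proofs and Analysis** We begin by counting a pair from each of its ends.

**Theorem 2.1.** *For all vertices $w,c$ and all $1\le r\le T$,*

$$f(w)\,(P^r)_{w,c}\ \approx\ f_r(w,c)\ \approx\ f(c)\,(P^r)_{c,w}.$$

PROOF. For $1\le j\le L-r$, let

$$\xi_j=\mathbf 1[w_j=w]\,\big(\mathbf 1[w_{j+r}=c]-(P^r)_{w,c}\big).$$

Then $|\xi_j|\le1$ and $\mathbb E[\xi_j\mid w_1,\dots,w_j]=0$. If $i+r\le j$, then $\xi_i$ is determined by $w_1,\dots,w_j$, so $\mathbb E[\xi_i\xi_j]=0$. Hence

$$\mathbb E\Big(\sum_j\xi_j\Big)^2=\sum_{|i-j|<r}\mathbb E[\xi_i\xi_j]\le 2rL.$$

Since $\frac1L\sum_j\xi_j$ is within $r/L$ of $f_r(w,c)-f(w)(P^r)_{w,c}$, the first relation follows.

For the second, suppose first that the walk starts from $\pi$. A path $(v_1,\dots,v_L)$ then has probability

$$\frac{A_{v_1,v_2}A_{v_2,v_3}\cdots A_{v_{L-1},v_L}}{\operatorname{vol}(G)\,d_{v_2}\cdots d_{v_{L-1}}},$$

and so does its reverse. Reversal preserves $f(c)$ and exchanges $f_r(w,c)$ with $f_r(c,w)$. Therefore

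$$\mathbb E\big(f_r(w,c)-f(c)(P^r)_{c,w}\big)^2=\mathbb E\big(f_r(c,w)-f(c)(P^r)_{c,w}\big)^2=O(1/L)$$

by the first relation. Any other starting distribution multiplies the probability of each path, and hence the left-hand side, by at most $1/\min_v\pi_v$. □

**Theorem 2.2.** *For every vertex $w$, we have $f(w)\approx\pi_w$.*

PROOF. For $r=1$, Thm. 2.1 gives $f(w)A_{w,c}/d_w\approx f(c)A_{w,c}/d_c$. So $f(w)/d_w\approx f(c)/d_c$ for adjacent $w,c$, and hence for all $w,c$, since $G$ is connected. Multiplying by $d_c$ and summing over $c$ gives $f(w)/\pi_w\approx\sum_c f(c)=1$. □

**Theorem 2.3** (the main theorem of [12]). *For the corpus of Algorithm 1 and all vertices $w,c$, as $L\to\infty$,*

$$\frac{\#(w,c)\,|\mathcal D|}{\#(w)\cdot\#(c)}\ \xrightarrow{p}\ \frac{\operatorname{vol}(G)}{T\,d_c}\sum_{r=1}^T(P^r)_{w,c}=\frac{\operatorname{vol}(G)}{2T}\sum_{r=1}^T\left(\frac{(P^r)_{w,c}}{d_c}+\frac{(P^r)_{c,w}}{d_w}\right).$$

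*Consequently, the matrix in Eq. 2 converges in probability to the matrix in Eq. 1, entrywise in $[-\infty,\infty)$.*

PROOF. Take $N=1$ first. Up to boundary terms of size at most $2T^2$, we have $\#(w,c)=L\sum_r(f_r(w,c)+f_r(c,w))$ and $|\mathcal D|=2TL$. By Thms. 2.1 and 2.2, both $f_r(w,c)$ and $f_r(c,w)$ are $\approx\pi_w(P^r)_{w,c}$. Thus

$$\frac{\#(w,c)}{|\mathcal D|}\approx\frac1{2T}\sum_{r=1}^T\big(f_r(w,c)+f_r(c,w)\big)\approx\frac{\pi_w}{T}\sum_{r=1}^T(P^r)_{w,c}. \tag{3}$$

For general $N$, the left-hand side is the average of $N$ single-walk ratios, so Eq. 3 holds with the same constant by convexity of the square.

Summing Eq. 3 over $c$ gives $\#(w)/|\mathcal D|\approx\pi_w$. The corpus is symmetric, so also $\#(c)/|\mathcal D|\approx\pi_c$. By Markov's inequality, all three ratios converge in probability. Since $\pi_w\pi_c>0$, the denominator $\#(w)\#(c)$ is nonzero with probability tending to one, and division gives the first form of the limit.

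The quotient is symmetric in $w$ and $c$, so its limit is too. Averaging the limit with its transpose gives the second form. The last assertion follows from the continuity of $\log:[0,\infty)\to[-\infty,\infty)$. □

**Remark 1.** *If $N$ is fixed and the walks are initial segments of infinite walks, the convergence is almost sure. Indeed, the mean-square errors in Eq. 3 are summable along $L=k^2$, so the errors tend to zero almost surely along the squares. The remaining $L$ follow by sandwiching, because $\#(w,c)$ is nondecreasing in $L$ and the values of $|\mathcal D|$ at consecutive squares have ratio tending to one.*

Setting $T=1$ in Eq. 1 recovers the following observation of [12].

**Corollary 2.4.** *With window size one, the limiting DeepWalk matrix is the matrix of second-order LINE.*

### 2.3 node2vec

The node2vec walk [3] has parameters $p,q\in(0,\infty)$ and begins with an edge $(w_1,w_2)$. Having stepped from $u$ to $w$, it chooses a neighbor $v$ of $w$ with weight $1/p$ if $v=u$, weight $1$ if $v\ne u$ is adjacent to $u$, and weight $1/q$ otherwise. Its corpus is formed as in Algorithm 1, using $2\le j\le L-T$.

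Let $X_{w,u}$ be the stationary probability of being at $w$ having come from $u$, and let

$$\underline P^r_{c,w,u}=\operatorname{Prob}(w_{j+r}=c\mid w_j=w,\ w_{j-1}=u).$$

Qiu et al. list the following companion formula without proof [12, Eq. 8].

**Theorem 2.5.** *For node2vec with any initial distribution on edges, as $L\to\infty$,*

$$\frac{\#(w,c)\,|\mathcal D|}{\#(w)\cdot\#(c)}\ \xrightarrow{p}\ \frac{\frac1{2T}\sum_{r=1}^T\left(\sum_uX_{w,u}\underline P^r_{c,w,u}+\sum_uX_{c,u}\underline P^r_{w,c,u}\right)}{\left(\sum_uX_{w,u}\right)\left(\sum_uX_{c,u}\right)}.$$

PROOF. Given in the Appendix. □

The reversal step is not available for this walk in general. The Appendix therefore uses the classical martingale method, for which we claim no novelty. Nothing in Section 2.2 depends on it.

## 3 RELATED WORK

The interpretation of SGNS as matrix factorization, including the calculation in Section 2.1, is due to Levy and Goldberg [5]. Qiu et al. [12] derived the closed forms considered here. Subsequent work strengthened the DeepWalk limit in several directions. Qiu, Wang, Liao, Peng, and Tang [13] obtain exponential tail bounds in spectral norm. Kloepfer, Aviles-Rivero, and Heydecker [4] let $N\to\infty$, alone or together with $L$, and allow directed and periodic graphs. Lin, Sussman, and Ishwar [6] prove almost sure limits, and also treat weighted windows and randomly drawn negative samples. Our proof is aimed at the theorem of [12] and does not cover all of these extensions.

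The shortest earlier arguments quote the ergodic theorem for Markov chains, whose proof must be counted when comparing self-contained arguments. The usual proof [10, Thm. 1.10.2] uses recurrence, the strong Markov property, the strong law for independent excursions, and the formula for mean return times. The martingale proofs, through invariant limits as in Breiman [1] or through the Poisson equation [8, §17.4], are closer to ours. The first half of Thm. 2.1 is their standard orthogonality estimate. Used alone, it yields the coupled system $f\approx fP$. One must then identify the exact solutions of this system and show that approximate solutions lie near them. Using the estimate in both time directions yields instead a two-term relation on each edge, which is solved by cancelling $A_{w,c}$.

Combining a forward and a backward martingale for a reversible process is an idea of Lyons and Zheng [7]. Naor, Peres, Schramm, and Sheffield [9, Lemma 4.3] give a version for finite chains and use it to bound displacements. Degree-normalized visit counts at two vertices are also compared in the theory of local times, for instance by Croydon [2], who uses excursions. Our step is to apply the forward-backward idea to the co-occurrence counts themselves, so that the estimate needed for the pairs also determines the vertex frequencies. We know of no earlier proof of the DeepWalk limit along these lines.

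## 4 CONCLUSION

The closed form of the DeepWalk matrix follows from one second-moment estimate, read forwards and backwards along the walk. The symmetry of $A$ permits the backward reading, and connectivity carries the resulting relation from edges to all pairs of vertices. The distribution of the walk at time $L$ never has to converge, which is why bipartite graphs need no separate treatment.

## APPENDIX

PROOF OF THEOREM 2.5. Here the constants in $\approx$ may also depend on $p$ and $q$. The states $s_j=(w_j,w_{j-1})$, $2\le j\le L$, form a Markov chain on directed edges, with transition matrix $Q$, say. It is irreducible, because $G$ is connected and every neighbor can be chosen at every step. We use the Perron-Frobenius theorem in the following form: the left fixed vectors of an irreducible stochastic matrix are exactly the multiples of one strictly positive probability vector. For $Q$, this vector is $X$.

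Define $f$ and $f_r$ for the sequence $s_2,\dots,s_L$. The first half of the proof of Thm. 2.1 uses only the Markov property, so

$$f_r(s,t)\approx f(s)(Q^r)_{s,t}.$$

Taking $r=1$ and summing over $s$ gives $f\approx fQ$ coordinatewise, that is, $(f-X)(I-Q)\approx0$. The map $x\mapsto x(I-Q)$ is injective on the vectors whose coordinates sum to zero, so it has a linear left inverse there. Applying this inverse gives $f\approx X$. Hence $f_r(s,t)\approx X_s(Q^r)_{s,t}$.

Now sum over all $s=(w,u)$ and $t=(c,v)$ with $w,c$ fixed. The frequency of the event $w_j=w,\ w_{j+r}=c$ is $\approx\sum_uX_{w,u}\underline P^r_{c,w,u}$. As in Eq. 3, it follows that $\#(w,c)/|\mathcal D|$ is $\approx$ the numerator in the theorem. Moreover, $\#(w)/|\mathcal D|$ differs by $O(1/L)$ from $\sum_u f((w,u))\approx\sum_uX_{w,u}>0$, and likewise for $c$. Averaging over the $N$ walks and dividing, as in Thm. 2.3, completes the proof. □
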